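# A data-driven central limit theorem for the memory parameter under finite or infinite variance, based on clipped increment ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bardet and Dola (2016) proved a central limit theorem (CLT) for a data-driven estimator of the memory parameter $d\in(-0.5,1.25)$ of a Gaussian process. Its error is $N^{-\beta/(1+2\beta)}$ up to a power of $\log N$, where $\beta$ is an unknown smoothness index. We construct a data-driven estimator whose studentized error is asymptotically standard normal for these processes and also for linear processes with unknown tail index $\alpha\le 2$. The innovations may be skewed and need not have a mean, and $d$ may be any number below a known bound. We show that the minimax error exponent is $\min\{2\beta/(\alpha(1+2\beta)),\,\beta\}$. The CLT holds at this exponent when $\alpha(1+2\beta)>2$, and arbitrarily close to it otherwise. Under finite variance, the logarithmic loss is replaced by a factor diverging as slowly as desired. Confidence intervals and a fractional unit root test follow.

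## 1. Introduction

Let $B$ be the backshift operator, $\nabla=1-B$, and $\pi(s)=(\pi_j(s))_{j\ge0}$ the Taylor coefficients of $(1-z)^s$. We observe $X_1,\dots,X_N$ from a fractionally integrated process,
$$\nabla^qX=\pi(q-d)*b*\varepsilon. \tag{1.1}$$
Here $\varepsilon$ is an i.i.d. sequence, $b$ is an unknown short-memory filter, and $q\ge d+2$ is a known nonnegative integer. The model covers stationary and non-stationary processes and allows a polynomial trend of degree less than $q$.

The Increment Ratio statistic of Surgailis *et al.* (2008) was made adaptive by Bardet and Dola (2012). Theorem 2 of Bardet and Dola (2016) extends the resulting CLT to $d\in(-0.5,1.25)$, for Gaussian processes whose spectral density has a second-order term of exponent $\beta\in(0,2]$. The estimator does not use $\beta$. Its rate is within a power of $\log N$ of the minimax rate of Giraitis *et al.* (1997).

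We have two aims. The first is to remove both Gaussianity and finite variance from this theorem. We construct statistics $\widetilde d_N$ and $\widetilde s_N$, using neither $\beta$ nor the tail index $\alpha$ of $\varepsilon$, such that
$$(\widetilde d_N-d)/\widetilde s_N\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
The second is to obtain this limit at the best possible polynomial rate, whose exponent we show to be
$$\rho^*=\min\Big\{\frac{2\beta}{\alpha(1+2\beta)},\ \beta\Big\}. \tag{1.2}$$
This exceeds the Gaussian exponent whenever $\alpha<2$. For example, for an ARFIMA process of unknown orders with Cauchy innovations, our confidence interval has length $N^{-4/5+o(1)}$, against $N^{-2/5+o(1)}$ in the Gaussian case.

Other adaptive results, such as Giraitis *et al.* (2000) and the wavelet CLT of Bardet and Bibi (2012), assume Gaussianity or finite fourth moments. Under infinite variance, Kokoszka and Taqqu (1996) treat parametric ARFIMA models and obtain a non-Gaussian limit. Stoev and Taqqu (2005) prove consistency of wavelet estimators for these models. Pipiras *et al.* (2007) prove asymptotic normality for linear fractional stable motion, which is exactly self-similar. Kasparis (2026) develops conventional inference on regression slopes with heavy-tailed fractional regressors. We know of no data-driven semiparametric CLT for $d$ under infinite variance.

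The original Increment Ratio is calibrated under a Gaussian law, so we use a different ratio of increments. Several of its ingredients have earlier sources.

- Pairing a bounded response with an unbounded regressor gives fast rates in heavy-tailed autoregressions (Davis *et al.*, 1992). Downweighting the regressor restores normality there, at the slower rate $\sqrt N$ (Pan *et al.*, 2007). We leave the regressor unweighted and obtain normality from the length of the blocks.
- Differencing at a trial value of $d$ is the idea behind the estimator of Shimotsu and Phillips (2005).
- Robust aggregation along a tree recalls the remedian of Rousseeuw and Bassett (1990).
- Rounding a preliminary estimator is a device of Le Cam (1960).

Section 2 defines the statistic and gives its expansion. Section 3 contains the adaptive estimator and the two theorems. Tests are in Section 4, concluding remarks in Section 5, and all proofs in Section 6.

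## 2. The clipped increment ratio statistic

Write $\mathcal Fb(\lambda)=\sum_jb_je^{-ij\lambda}$, and let $\mathbf 1_0$ be the unit impulse. Let $0<\alpha\le2$ and $0<\beta\le2$.

**Assumption $IL(d,\alpha,\beta)$.** *$X$ satisfies (1.1), $b_*:=\mathcal Fb(0)>0$, and one of the following holds.*

- **(G)** *$\alpha=2$, $\varepsilon_0$ is standard Gaussian, and $b\in\ell^2(\mathbb Z)$ satisfies $\mathcal Fb\ge0$.*
- **(L)** *$b_j=0$ for $j<0$, $|b_j|\le C(1+j)^{-1-\beta}$, and $\alpha(1+\beta)>1$. If $\alpha>1$, then $\mathrm E\varepsilon_0=0$. If $\alpha=2$, then $0<\mathrm E\varepsilon_0^2<\infty$. If $\alpha<2$, then $(\log x)^{-C}\le x^\alpha\,\mathrm P(|\varepsilon_0|>x)\le(\log x)^C$ for large $x$.*

*In addition, on $[-\pi,\pi]$,*
$$|\mathcal Fb(\lambda)|^2=\begin{cases}b_*^2+c_1|\lambda|^\beta+O(|\lambda|^{\beta'})\ \text{ with } c_1\ne0,\ \beta'>\beta,&\text{if }\beta<2,\\ b_*^2+O(\lambda^2),&\text{if }\beta=2.\end{cases}\tag{2.1}$$

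**Remark 1.**

- With $q=4$, case (G) contains in law the class $IG(d,\beta)$ of Bardet and Dola: take for $\mathcal Fb$ a multiple of the square root of the short-memory factor of the spectral density. Their condition on the derivative of the spectral density is not needed.
- For $\beta<2$ we read their class with $c_1\ne0$. Their consistent estimation of $\beta$ requires this, since $\beta$ is otherwise not identified.
- The condition $\alpha(1+\beta)>1$ ensures that the series $b*\varepsilon$ converges. Causal invertible ARMA filters satisfy the conditions on $b$ with $\beta=2$.

Fix two $C^\infty$ functions. The first, $\chi:\mathbb R\to[0,1]$, equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. The second, $g\ge0$, is nonzero and supported in $[0,1]$.

The statistic depends on a trial value $\theta$, two powers of two $L\le m$, and a level $\tau>0$. For $t>N/2$ put
$$Y_t=\sum_{j\ge0}\pi_j(\theta-q)\,\chi(j/N)\,\nabla^qX_{t-j}.$$
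Let $r$ be the least odd integer with $(m/N)^r\le m^{-2}$, and let $\mathcal D=(B^{2m}-1)^r$. Set $t_k=\lceil N/2\rceil+k(2r+3)m$. Let $K$ be the largest $k$ with $t_k\le N$, and put $J_k=(t_k-m,t_k]$ for $1\le k\le K$.

Write $[x]_y=\max(-y,\min(x,y))$. Put $\tau_L=\tau\sqrt L$, and $\tau_n=\tau\sqrt n\log N$ for $n=2L,4L,\dots,m$. Define $\Psi_n:\mathbb R^n\to\mathbb R$ by
$$\Psi_L(y)=\Big[\sum_iy_i\Big]_{\tau_L},\qquad \Psi_{2n}(y,y')=\big[\Psi_n(y)+\Psi_n(y')\big]_{\tau_{2n}}.$$
Each $\Psi_n$ is odd and $1$-Lipschitz for the $\ell^1$ norm. The *clipped increments* are
$$\Theta_k=\Psi_m\big((\mathcal DY_t)_{t\in J_k}\big).$$
Without clipping, $\Theta_k$ would be $(u*Y)_{t_k}$, where $u=\mathcal D\mathbf 1_{[0,m)}$.

For $j\in\mathcal J:=[(2r+2)m,(2r+3)m)$ put
$$H_j=\sum_i\frac{u_i}{j-i}=\sum_{l=0}^{m-1}\frac{r!\,(2m)^r}{\prod_{i=0}^r(j-l-2mi)},\qquad h_j=g\Big(\frac jm-2r-2\Big)^2,\qquad h'_j=\sqrt{h_jH_j},$$
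and let $h=h'=0$ outside $\mathcal J$. Set $Z_k=(h*Y)_{t_k}$ and $Z'_k=(h'*Y)_{t_k}$. With the Euclidean structure of $\mathbb R^K$, the statistic and its standard error are
$$\widehat d(\theta,\tau)=\theta+\frac{\langle\Theta,Z\rangle}{\|Z'\|^2},\qquad \widehat s(\theta,\tau)=\frac{\|\Theta\|\,\|Z\|}{\sqrt K\,\|Z'\|^2}. \tag{2.2}$$

The motivation is as follows. An innovation at time $t_k-j$, $j\in\mathcal J$, is detected by $Z_k$. It also shifts $\Theta_k$ by about $b_*(d-\theta)H_j$ times its size. This shift is spread over the whole block, so it survives clipping, whereas the effect of large innovations inside the block is cut down.

To state the expansion, put $\xi=\mathcal D\varepsilon$ and
$$S_k=\sum_J\Big[b_*\sum_{t\in J}\xi_t\Big]_{\tau_L},\qquad \zeta_k=(h*\varepsilon)_{t_k},\qquad D=\sum_{k,j}h_jH_j\,\varepsilon_{t_k-j}^2 .$$
Here $J$ runs over the $m/L$ consecutive subintervals of $J_k$ of length $L$. In case (G), $S_k$ is defined without the clipping. With $\sigma^2=\operatorname{Var}S_1$, set
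$$G=\frac{\langle S,\zeta\rangle}{\sigma\|\zeta\|},\qquad s=\frac{\sigma\|\zeta\|}{b_*D}\qquad(0/0=0).$$
Neither $G$ nor $s$ depends on $\theta$.

Fix $\eta\in(0,1)$ and any sequence $A_N\to\infty$ with $1\le A_N\le\log\log N$. Put $\ell=(\log N)^{A_N}$, $M=N^{1/\alpha}$ and
$$\mu=\frac2{\alpha(1+2\beta)}\ \text{ if }\alpha(1+2\beta)>2,\qquad \mu=\frac1{1+\eta\alpha\beta}\ \text{ otherwise}.$$
The letters $c$ and $C$ denote small and large positive constants. For deterministic $v>0$, we write $U\preceq v$, or $U=O_\preceq(v)$, if for every $k$ there is $C$ such that
$$\mathrm P\big(|U|>v(\log N)^C\big)\le(\log N)^{-k}\quad\text{for large }N.$$
We write $U\approx v$ if also $1/U\preceq1/v$.

Call $(m,L,\tau,\Delta,\theta)$ *admissible* if its first four entries are integer powers of two, $\theta\in\Delta\mathbb Z$, and, with fixed implicit constants,
$$m\approx N^\mu,\qquad \ell\le L\le mN^{-c},\qquad Mm^{-\beta-1/2}\preceq L^{1/\alpha-1/2},\tag{2.3}$$
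$$|\theta-d|\le\Delta\le\frac1\ell,\qquad \tau\approx\frac{\ell\Delta M}{\sqrt m},\qquad \kappa:=\Big(\frac{L^{1/\alpha-1/2}}\tau\Big)^{\alpha/2}\preceq\ell^{-2}.\tag{2.4}$$
Call it *terminal* if moreover $\kappa\approx\ell^{-2}$. Admissibility gives
$$m^{-\beta}\preceq \frac{L^{1/\alpha-1/2}\sqrt m}M\approx\kappa^{2/\alpha}\ell\Delta\preceq\ell^{1-4/\alpha}\Delta\le\frac\Delta\ell. \tag{2.5}$$
The second expression in (2.5) is at most $(m/N)^{1/\alpha}$, so terminal tuples have $\Delta\le N^{-c}$. There are $O(\log^3N)$ admissible tuples. A bound $\preceq$ that is uniform over them therefore holds for all of them simultaneously.

**Proposition 1.** *Under Assumption $IL(d,\alpha,\beta)$, uniformly over admissible tuples,*
$$\widehat d(\theta,\tau)-d=sG+\mathsf b+O_\preceq\big(\Delta(\kappa\ell^{1-c}+\Delta+N^{-c})\big),\tag{2.6}$$
*where $|\mathsf b|\le Cm^{-\beta}$ and $s\approx\kappa\ell\Delta$. Moreover $\widehat d(\theta,\tau)-d\preceq\Delta/\ell$.*

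*Uniformly over terminal tuples, $\widehat s(\theta,\tau)/s-1\preceq\ell^{-c}$, and the Kolmogorov distance between $G$ and $\mathcal N(0,1)$ tends to $0$. In case (L), condition (2.1) is not needed.*

## 3. The adaptive estimator and its optimality

We first estimate $\alpha$ and $\beta$. We use quadratic variations as in Istas and Lang (1997), and a ratio of bias terms like those used for second-order parameters in extreme value theory (Drees and Kaufmann, 1998).

Let $n_1=\lfloor\exp((\log N)^{3/4})\rfloor$ and $m_0=\lfloor\exp(\sqrt{\log N})\rfloor$. Define
$$Q(n)=\sum_{n_1/2<t\le n_1}\Big(\sum_jg(j/n)\nabla^qX_{t-j}\Big)^2,\qquad \bar d(n)=q-\frac12+\frac12\log_2\frac{Q(2n)}{Q(n)},$$
and $T(n)=|\bar d(n)-\bar d(2n)|$. Put $\widehat\beta=2$ if $T(m_0)\le m_0^{-2}\log m_0$, and $\widehat\beta=\log_2(T(m_0)/T(2m_0))$ otherwise. Put also
$$\widehat M^2=\max\Big\{N,\ \frac1{\log N}\sum_{q<t\le N/2}(\nabla^qX_t)^2\Big\},\qquad \widehat\alpha=\frac{\log N}{\log\widehat M}.$$

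**Proposition 2.** *Under Assumption $IL(d,\alpha,\beta)$, with probability tending to one,*
$$|\bar d(m_0)-d|+|\widehat\beta-\beta|\le m_0^{-c}\qquad\text{and}\qquad|\log(\widehat M/M)|\le C\log\log N.$$
*If $\alpha=2$, then $\widehat M=\sqrt N$ with probability tending to one.*

Let $\lceil x\rceil_2$ be the least integer power of two that is at least $x$. The estimator is computed in four steps.

1. Put $\widehat\mu=2/(\widehat\alpha(1+2\widehat\beta))$ if this number is at most $1-1/\log\log N$, and $\widehat\mu=1/(1+\eta\widehat\alpha\widehat\beta)$ otherwise. Take $m=\lceil A_NN^{\widehat\mu}\rceil_2$.
2. Let $L$ be the least power of two with $L\ge\ell$ and $L^{1/\widehat\alpha-1/2}\ge\widehat Mm^{-\widehat\beta-1/2}$.
3. Put $\tau^{(i)}=\lceil\ell2^{-i}\widehat M/\sqrt m\,\rceil_2$ and $i_0=\lceil\log_2\ell\rceil$. Let $i_1$ be the largest $i$ with $\tau^{(i)}\ge\ell^{4/\widehat\alpha}L^{1/\widehat\alpha-1/2}$.
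4. Let $\theta_{i_0}$ be a point of $2^{-i_0}\mathbb Z$ nearest to $\bar d(m_0)$. For $i_0\le i<i_1$, let $\theta_{i+1}$ be a point of $2^{-i-1}\mathbb Z$ nearest to $\widehat d(\theta_i,\tau^{(i)})$.

Finally set
$$\widetilde d_N=\widehat d(\theta_{i_1},\tau^{(i_1)}),\qquad\widetilde s_N=\widehat s(\theta_{i_1},\tau^{(i_1)}).$$
If a step is undefined, set $(\widetilde d_N,\widetilde s_N)=(0,1)$. The probability of this tends to zero.

**Theorem 1.** *Under Assumption $IL(d,\alpha,\beta)$,*
$$\frac{\widetilde d_N-d}{\widetilde s_N}\xrightarrow[N\to\infty]{\mathcal L}\mathcal N(0,1).$$
*Moreover, with probability tending to one,*
$$\widetilde s_N\le\begin{cases}C\sqrt{A_N}\;N^{-\beta/(1+2\beta)}&\text{if }\alpha=2,\\[2pt] (\log N)^{13A_N}\,N^{-2\beta/(\alpha(1+2\beta))}&\text{if }\alpha<2\text{ and }\alpha(1+2\beta)>2,\\[2pt] (\log N)^{13A_N}\,N^{-\beta/(1+\eta\alpha\beta)}&\text{if }\alpha(1+2\beta)\le2.\end{cases}$$

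The next theorem identifies the minimax exponent. Fix $(\alpha,\beta)$ with $\alpha(1+\beta)>1$, take $q=4$, and let $\varepsilon_0$ have characteristic function $e^{-|y|^\alpha}$. For $C_0\ge2$, let $\mathcal C$ be the class of processes (1.1) with
$$|d|\le1,\qquad b\text{ causal},\qquad |b_j|\le C_0(1+j)^{-1-\beta},\qquad b_*\ge1/C_0.$$
Define $\mathcal R_N(\rho)=\inf_{\check d}\sup_{\mathcal C}\mathrm P(|\check d-d|>N^{-\rho})$, where the infimum is over all estimators.

**Theorem 2.** *Let $\rho^*$ be given by (1.2). If $\rho<\rho^*$, then $\mathcal R_N(\rho)\to0$. If $\rho>\rho^*$, then $\liminf\mathcal R_N(\rho)\ge1/2$.*

Thus heavier tails improve the exponent until $\alpha(1+2\beta)=2$, and give no further gain beyond that point.

## 4. Stationarity and fractional unit root tests

Let $z_a$ be the standard normal quantile of order $1-a$. By Theorem 1, the interval $\widetilde d_N\pm z_{a/2}\widetilde s_N$ has asymptotic coverage $1-a$. Since $\widetilde s_N\to0$ in probability, we also have the following.

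**Property 1.** *Fix $d_0$. Under Assumption $IL(d,\alpha,\beta)$, the probability of $\{\widetilde d_N<d_0-z_a\widetilde s_N\}$ tends to $1$, $a$ or $0$ according as $d<d_0$, $d=d_0$ or $d>d_0$. The symmetric statement holds for $\{\widetilde d_N>d_0+z_a\widetilde s_N\}$.*

With $d_0=1$, this is a fractional unit root test whose critical value does not depend on the tails, the skewness or the short-memory filter. With $d_0=1/2$, it gives stationarity and non-stationarity tests under finite variance.

For $1<\alpha<2$ the stationarity boundary is $1-1/\alpha$ (see Kasparis, 2026). Away from it, the sign of $\widetilde d_N-1+1/\widehat\alpha$ is a consistent decision rule. We claim no level on the boundary itself.

## 5. Conclusion

A single data-driven procedure gives normal inference on $d$ for the Gaussian class of Bardet and Dola and for linear processes with finite or infinite variance. Its error exponent is optimal when $\alpha(1+2\beta)>2$. In the remaining region it approaches the optimal exponent $\beta$ as $\eta\to0$.

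As in Bardet and Dola (2016), the adaptive CLT is pointwise and uses a second-order condition, here (2.1). The minimax statement concerns a class defined by bounds alone. We have not optimized the constants or run simulations, and we make no claim about moderate sample sizes.

## 6. Proofs

Four lemmas are established first. Unless stated otherwise, $p=2$ if $\alpha=2$, and $p=\alpha-1/\log N$ if $\alpha<2$. Then $\mathrm E|\varepsilon_0|^p\preceq1$, $p(1+\beta)\ge1+c$, and $x^p\asymp x^\alpha$ for $N^{-C}\le x\le N^C$. By Markov's inequality, $\mathrm E|U|^p\preceq v^p$ implies $U\preceq v$. Let $\mathcal A_t=\sigma(\varepsilon_s:s\le t)$.

**Lemma 6.1.** *Let $0<p\le2$ be arbitrary, with $\mathrm E\varepsilon_0=0$ if $p>1$. For vectors $v_s$ in a Euclidean space and real numbers $x_{ss'}$,*
$$\mathrm E\Big\|\sum_sv_s\varepsilon_s\Big\|^p\le C\,\mathrm E|\varepsilon_0|^p\sum_s\|v_s\|^p,\qquad \mathrm E\Big|\sum_{s\ne s'}x_{ss'}\varepsilon_s\varepsilon_{s'}\Big|^p\le C(\mathrm E|\varepsilon_0|^p)^2\sum_{s\ne s'}|x_{ss'}|^p,$$
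*where $C$ is absolute.*

*Proof.* For $p\le1$, use subadditivity. For $p>1$, the first bound follows from symmetrization and $\mathrm E\|\sum\pm y_s\|^p\le(\sum\|y_s\|^2)^{p/2}\le\sum\|y_s\|^p$. For the second, order the terms by $\max(s,s')$ and apply twice the inequality $\mathrm E|\sum U_s|^p\le2\sum\mathrm E|U_s|^p$ for martingale differences (von Bahr and Esseen, 1965). ∎

Until the end of the proof of Proposition 1, the tuple is admissible. Then $r$ is bounded and $K\asymp N/m\ge N^c$. Also $c\le H_j\le C$ on $\mathcal J$, and $|\nabla h|+|\nabla h'|\le C/m$. Put
$$\delta=d-\theta,\qquad\nu=\Delta+N^{-c},\qquad\omega_j=(1+j/m)^{-1}(1+j/N)^{-\beta}\,\mathbf 1_{j\ge0}.$$
We have $Y=a*\varepsilon$ with $a=b*\phi$ and $\phi=\big(\pi(\theta-q)\chi(\cdot/N)\big)*\pi(q-d)$. In case (L), for $t\in J_k$, split
$$\mathcal DY_t=Y_t^\circ+R_t,\qquad Y_t^\circ=\sum_{t_k-2m<s\le t}a_{t-s}\xi_s .$$
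The variables $\xi_s$, $t_k-2m<s\le t_k$, are i.i.d. They are symmetric, because $r$ is odd and reversing the $r+1$ innovations in $\xi_s$ changes its sign. They involve only the innovations in $(t'_k,t_k]$, where $t'_k=t_k-(2r+2)m$.

**Lemma 6.2.** *(a) We have $\phi=\mathbf 1_0+\phi'+e$, where:*

- *$\phi'$ is supported in $[1,N/8]$ and $|\phi'_j|\le C\Delta/j$;*
- *$\phi'_j=(\delta/j)(1+O(\Delta\log N))$ for $1\le j\le N/16$;*
- *$e_j=0$ for $j\le N/16$, and $|\nabla^ie_j|\le C_iN^{-1-i}(1+j/N)^{-3}$ for all $i,j\ge0$.*

*(b) Let $b$ be as in (L). For $t\in J_k$, the coefficient of $\varepsilon_{t_k-j}$ in $R_t$ is at most $C\Delta\omega_j/m$ in modulus. Moreover,*
$$|a_j|\le C(1+j)^{-1-\beta}+C\Delta(1+j)^{-1}\qquad(0\le j\le N/16),\tag{6.1}$$
$$|(u*a)_j|\le C\Delta\omega_j\qquad(j\ge(2r+2)m),\tag{6.2}$$
$$(u*a)_j=b_*\delta H_j+O(m^{-\beta})+O_\preceq(\Delta\nu)\qquad(j\in\mathcal J).\tag{6.3}$$

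*Proof.* (a) We use $\pi(s)*\pi(s')=\pi(s+s')$ and $|\pi_j(s)|\le C(1+j)^{-s-1}$, which holds locally uniformly in $s$. For $1\le j\le N/8$,
$$\phi_j=\pi_j(-\delta)=\frac\delta j\prod_{i=1}^{j-1}\Big(1+\frac\delta i\Big).$$
Define $\phi'_j=\pi_j(-\delta)\chi(2j/N)$ for $j\ge1$. This gives the claims on $\phi'$ and on the support of $e$.

Let $w=\pi(\theta-q)(1-\chi(\cdot/N))$. Then
$$e=\pi(-\delta)\big(1-\chi(2\cdot/N)\big)-w*\pi(q-d).$$
For $j\le N$, the first term satisfies the required bound by Leibniz's rule, and $|\nabla^iw_j|\le C_iN^{q-\theta-1-i}$. Fix an integer $i'\ge q-d+1$. Then, for $j\le N$,
$$\nabla^i(w*\pi(q-d))_j=\big((\nabla^{i+i'}w)*\pi(q-d-i')\big)_j=O(N^{\delta-1-i}).$$
For $j>N$, the definition of $\phi$ gives $\nabla^ie_j=\nabla^i\phi_j=O(N^{q-\theta}j^{d-q-1-i})$. Since $N^{|\delta|}\le C$ and $q-d\ge2$, part (a) follows.

(b) Splitting each convolution at $j/2$ gives
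$$|(b*\phi')_j|\le\frac{C\Delta}{1+j}\Big(1+\frac jN\Big)^{-\beta},\qquad|\nabla^i(b*e)_j|\le\frac{C_i}{N^{1+i}}\Big(1+\frac jN\Big)^{-1-\beta}.\tag{6.4}$$
Since $b*e$ vanishes up to $N/16$, this proves (6.1).

By (2.5) and (6.4), $|b_j|+|(b*\phi')_j|\le C\Delta\omega_j/m$ for $j\ge m$. Only such lags occur in $R_t$, and shifting the index by $O(m)$ changes $\omega$ by a bounded factor. The filter $b*e$ contributes wholly to $R_t$, and by the choice of $r$,
$$|\mathcal D(b*e)_j|\le C(m/N)^r\omega_j/m\le Cm^{-2}\omega_j/m.$$
This proves the claim on $R_t$. Summing over $t\in J_k$ gives (6.2), because $Y_t^\circ$ contains no innovation with index at most $t'_k$.

Finally, for $m\le j\le Cm$, part (a) and $\sum_i|b_i|\min(1,i/m)\le Cm^{-c}$ give
$$a_j=b_*\delta/j+O(m^{-1-\beta})+O_\preceq(\Delta\nu/m).$$
Convolving with $u$ gives (6.3). ∎

**Lemma 6.3.** *Let $\zeta'_k=(h'*\varepsilon)_{t_k}$ and $\|R\|^2=\sum_k\sum_{t\in J_k}R_t^2$.*

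*(a) $\|Z-b_*\zeta\|+\|Z'-b_*\zeta'\|\preceq\nu M$. In case (L), $\|R\|\preceq\Delta M/\sqrt m$.*

*(b) If $|v_j|\le C\omega_j$ and $w\in\{h,h'\}$, then*
$$\sum_k(v*\varepsilon)_{t_k}(w*\varepsilon)_{t_k}=\sum_{k,j}v_jw_j\,\varepsilon_{t_k-j}^2+O_\preceq(N^{-c}M^2).$$

*(c) $D\approx M^2$, $\|\zeta\|\approx M$, and $\|Z'\|^2=b_*^2D\,(1+O_\preceq(\nu))$.*

*Proof.* (a) Consider case (L). We have
$$\sum_k\omega_{t_k-s}^2\le C(1+|s|/N)^{-2-2\beta},\qquad\sum_s(1+|s|/N)^{-p(1+\beta)}\le CN.$$
Lemmas 6.1 and 6.2(b) then give the bound on $\|R\|$.

For $w\in\{h,h'\}$, the bound on $\nabla w$ and (6.4) give
$$|(w*b-b_*w)_j|\le Cm^{-c}\omega_j,\qquad|(w*b*\phi')_j|\le C\Delta\,\omega_j\log N,$$
$$\sum_k(w*b*e)^2_{t_k-s}\le C\frac mN\Big(1+\frac{|s|}N\Big)^{-2-2\beta}.$$
Another application of Lemma 6.1 completes case (L).

In case (G), $|\mathcal Fb(\lambda)-b_*|\le C|\lambda|^\beta$. For $w\in\{u,h,h'\}$ we have $|\mathcal Fw(\lambda)|\le C\min(m,1/|\lambda|)$. Parseval's identity, together with $\|\phi'\|_1\le C\Delta\log N$ and $\|e\|_2\le CN^{-1/2}$, gives
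$$\|w*a-b_*w\|_2\preceq\nu\sqrt m.\tag{6.5}$$
Summing variances over $k$ gives the claim.

(b) The translates of $w$ have disjoint supports. The sum of the $p$-th powers of the absolute off-diagonal coefficients is therefore at most
$$CKm\sum_j\omega_j^p\preceq N^2(m/N)^{\min(p,1)}.$$
Apply the second inequality of Lemma 6.1.

(c) Both $D$ and $\sum_{k,j}h_j^2\varepsilon_{t_k-j}^2$ are sums of at most $N$ squared innovations with bounded nonnegative weights. They are $O_\preceq(M^2)$ by subadditivity of $x^{p/2}$.

In each sum, at least $cN$ weights exceed $c$. If $\alpha<2$, one of the corresponding innovations exceeds $M(\log N)^{-C}$ in modulus with probability at least $1-e^{-\log^2N}$. If $\alpha=2$, a fixed fraction of them exceed $c$ in modulus, by Hoeffding's inequality. This gives the lower bounds. Parts (a) and (b) finish the proof. ∎

Call *nodes* the subintervals of $J_k$, of lengths $L,2L,\dots,m$, that occur in the recursion for $\Psi_m$. Those of length $L$ are *leaves*. Let $\Theta_k^\circ=\Psi_m((Y^\circ_t)_{t\in J_k})$, and let $x_J$ be the number to which the clipping is applied at node $J$ when computing $\Theta_k^\circ$. A time $t\in J_k$ is *bad* if it lies in a node $J$ with $|x_J|>\tau_{|J|}/2$. Let $\mathsf n_k$ be the number of bad times.

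**Lemma 6.4.** *In case (L), with $\gamma=\kappa\ell^{-c}+N^{-c}$,*
$$\sigma\approx\kappa\tau\sqrt m,\qquad\|\Theta_k^\circ-S_k\|_{L^2}\preceq\gamma\tau\sqrt m,\qquad\mathrm E\,\mathsf n_k\preceq m(\kappa+\gamma)^2.$$
*If $\alpha=2$, then $\sigma\asymp\sqrt m$.*

*Proof.* **Step 1: the variance.** Let $V=b_*\sum_{t\in J}\xi_t$ for a leaf $J$, so that $\sigma^2=(m/L)\,\mathrm E[V]_{\tau_L}^2$. By Lemma 6.1,
$$\mathrm E[V]_{\tau_L}^2\le\tau_L^{2-p}\,\mathrm E|V|^p\preceq\tau_L^2\kappa^2.$$
If $\alpha<2$, Lévy's inequality for symmetric variables gives
$$\mathrm P(|V|>\tau_L)\ge\tfrac12\,\mathrm P\big(b_*\max_{t\in J}|\xi_t|>\tau_L\big)\ge\kappa^2(\log N)^{-C}.$$
Here we used $\mathrm P(|\xi_0|>x)\ge\frac12\mathrm P(|\varepsilon_0|>2x)$ for large $x$. If $\alpha=2$, then $\kappa\tau=1$ and $L,\tau\to\infty$, so the ordinary CLT gives $\mathrm E[V]^2_{\tau_L}\asymp L$.

**Step 2: the effect of earlier innovations on a node.** For a node $J$ of length $n$ and a set $I\subset(t_k-2m,\min J)$, put
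$$W(I,J)=\sum_{t\in J}\Big|\sum_{s\in I}a_{t-s}\xi_s\Big|.$$
We claim that
$$\mathrm E\,W(I,J)^p\preceq w_n^p,\qquad w_n:=n^{(1/\alpha-\beta)_+}+\Delta\sqrt n\,m^{1/\alpha-1/2}.\tag{6.6}$$
If $\alpha>1$, Minkowski's inequality, Lemma 6.1 and (6.1) give
$$\|W(I,J)\|_{L^p}\preceq\sum_{i\le n}\big(i^{1/p-1-\beta}+\Delta i^{1/p-1}\big)\preceq w_n.$$
If $\alpha\le1$, sum over $t$ first and use subadditivity:
$$\mathrm E\,W(I,J)^p\preceq\sum_{i\le2m}\min(1,n/i)^p\,(i^{-\beta}+\Delta)^p\preceq n^{(1-p\beta)_+}+\Delta^pn^pm^{1-p}\preceq w_n^p.$$

Next we bound $w_n/\sqrt n$ on $[L,m]$. The power $n^{(1/\alpha-\beta)_+-1/2}$ is monotone. If it is nonincreasing, it is at most its value at $L$, and hence at most $\ell^{-c}L^{1/\alpha-1/2}$. If it is increasing, it is at most $m^{-\beta}m^{1/\alpha-1/2}\le\Delta m^{1/\alpha-1/2}$. Also $\Delta m^{1/\alpha-1/2}/\tau\preceq(m/N)^{1/\alpha}$ by (2.4). Consequently $(w_n/(\tau\sqrt n))^{\alpha/2}\preceq\gamma$.

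Every nonnegative $W$ satisfying the bound in (6.6) therefore satisfies
$$\|\min(W,2\tau_n)\|_{L^2}\preceq\gamma\tau\sqrt n,\qquad\mathrm P(W>\tau\sqrt n/4)\preceq\gamma^2.\tag{6.7}$$

**Step 3: recursion along the tree.** For a node $J$ of length $n$, let
$$U_J=\Psi_n\Big(\Big(\sum_{s\in J}a_{t-s}\xi_s\Big)_{t\in J}\Big).$$
Let $S_J$ be the part of the sum $S_k$ coming from the leaves in $J$. The difference $U_J-S_J$ is a bounded odd function of $(\xi_s)_{s\in J}$, so it is centered. Denote its $L^2$ norm by $E_n$.

On a leaf, the arguments of the clipping in $U_J$ and $S_J$ differ by a linear form in $\xi$ whose coefficients are $O(i^{-\beta}+\Delta\log N)$, $1\le i\le L$. Its modulus satisfies the bound in (6.6). Hence $E_L\preceq\gamma\tau\sqrt L$.

If $J$ has halves $J'$ and $J''$ of length $n$, causality and the Lipschitz property give
$$U_J=[U_{J'}+U_{J''}+\Xi]_{\tau_{2n}},\qquad|\Xi|\le\min\big(W(J',J''),2\tau_n\big).$$
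The errors $U_{J'}-S_{J'}$ and $U_{J''}-S_{J''}$ are independent and centered. Thus
$$E_{2n}\le\sqrt2\,E_n+\|\Xi\|_{L^2}+\|(|S_J|-\tau_{2n})_+\|_{L^2}.$$
Hoeffding's inequality gives
$$\mathrm P\big(|S_J|>y\tau\sqrt{|J|}\big)\le2e^{-y^2/2},\tag{6.8}$$
so the last norm is at most $N^{-1}\tau\sqrt n$. Divide the recursion by $\sqrt{2n}$ and sum over the $O(\log N)$ levels. This gives $E_n\preceq\gamma\tau\sqrt n$ for all $n$. Finally,
$$|\Theta_k^\circ-U_{J_k}|\le\min\big(W((t_k-2m,t_k-m],J_k),\,2\tau_m\big),$$
and (6.7) gives the second claim.

**Step 4: bad times.** For a leaf, $\mathrm E|x_J|^p\preceq L+w_L^p$. Hence $\mathrm P(|x_J|>\tau_L/2)\preceq\kappa^2+\gamma^2$.

For any other node, $|x_J-S_J|$ is at most $|U_{J'}-S_{J'}|+|U_{J''}-S_{J''}|$ plus two terms of the form (6.6). Step 3, (6.7) and (6.8) give $\mathrm P(|x_J|>\tau_{|J|}/2)\preceq\gamma^2$. Each time lies in $O(\log N)$ nodes, which proves the third claim. ∎

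### Proof of Proposition 1

In both cases $\sigma\approx\kappa\tau\sqrt m\approx\kappa\ell\Delta M$; in case (G) this holds because $\sigma\asymp\sqrt m$ and $\kappa\tau=1$. We first show that
$$\langle\Theta,Z\rangle=b_*\langle S,\zeta\rangle+b_*^2D\,(\delta+\mathsf b)+O_\preceq\big(\Delta M^2(\kappa\ell^{1-c}+\nu)\big),\qquad|\mathsf b|\le Cm^{-\beta}.\tag{6.9}$$

**Step 1: case (L).** Put $\bar R_k=\sum_{t\in J_k}R_t$. Lemma 6.3 gives $\|R\|\preceq\tau/\ell$, so we may work on the event $\|R\|\le\tau/2$.

Replacing $Y^\circ$ by $Y^\circ+R$ changes the input at a node of length $n$ by at most $\sqrt n\|R\|\le\tau_n/2$. The change in its output is the change in its input times a factor in $[0,1]$. This factor is $1$ if $|x_J|\le\tau_n/2$. Multiplying the factors along each branch gives
$$|\Theta_k-\Theta_k^\circ-\bar R_k|\le\sum_{t\in J_k,\ t\text{ bad}}|R_t|\le\sqrt{\mathsf n_k}\,\Big(\sum_{t\in J_k}R_t^2\Big)^{1/2}.\tag{6.10}$$

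We also use the following fact. Suppose that $z_k$ is $\mathcal A_{t'_k}$-measurable and $\|z\|\preceq y$. Let the $V_k$ be identically distributed functions of the innovations in $(t'_k,t_k]$. Then
$$\langle V,z\rangle\preceq y\|V_1\|_{L^2}\ \text{ if }\mathrm EV_1=0,\qquad\sum_kV_kz_k^2\preceq y^2\,\mathrm EV_1\ \text{ if }V_1\ge0.\tag{6.11}$$
To see this, replace $z_k$ by $0$ once $\sum_{i\le k}z_i^2>y^2(\log N)^C$. Then compute the second moment of the first sum and the mean of the second.

Now decompose
$$\begin{aligned}\langle\Theta,Z\rangle={}&b_*\langle S,\zeta\rangle+b_*\langle\bar R,\zeta\rangle+\langle S,Z-b_*\zeta\rangle+\langle\bar R,Z-b_*\zeta\rangle\\&+\langle\Theta^\circ-S,Z\rangle+\langle\Theta-\Theta^\circ-\bar R,Z\rangle.\end{aligned}$$
Lemmas 6.3 and 6.4 bound the last four terms:

- By (6.11), $\langle S,Z-b_*\zeta\rangle\preceq\sigma\nu M\preceq\nu\Delta M^2$.
- By Cauchy–Schwarz and $\|\bar R\|\le\sqrt m\|R\|$, $\langle\bar R,Z-b_*\zeta\rangle\preceq\nu\Delta M^2$.
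- By symmetry and (6.11), $\langle\Theta^\circ-S,Z\rangle\preceq\gamma\tau\sqrt m\,M\approx\gamma\ell\Delta M^2$.
- By (6.10), the last term is at most $(\sum_k\mathsf n_kZ_k^2)^{1/2}\|R\|$ in modulus, which is $O_\preceq((\kappa+\gamma)\Delta M^2)$ by (6.11).

For the second term, $\bar R_k=(v*\varepsilon)_{t_k}$ with $|v_j|\le C\Delta\omega_j$ and $v=u*a$ on $\mathcal J$. Lemma 6.3(b), (6.3) and $H_j\ge c$ give
$$b_*\langle\bar R,\zeta\rangle=b_*^2D(\delta+\mathsf b)+O_\preceq(\nu\Delta M^2).$$
This proves (6.9).

**Step 2: case (G).** Here $\mathcal Fa$ is bounded, so the sum of $\mathcal DY$ over a node of length $n$ is centered Gaussian with variance $O(n)$. Since $\tau\ge\ell$, the probability that any clipping occurs is at most $e^{-\ell}$. We may therefore take $\Theta_k=(u*a*\varepsilon)_{t_k}$. By (6.5), $\mathrm E\|\Theta-S\|^2\preceq\nu^2N$.

For centered jointly Gaussian vectors,
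$$\operatorname{Var}\langle U,V\rangle\le2\|\operatorname{Cov}U\|_{\rm op}\,\mathrm E\|V\|^2.$$
The covariance matrices of $Z$ and $S$ have norm $O(m)$, because $\mathcal Fa$ is bounded and the translates of $h$, like those of $u$, have disjoint supports. Hence
$$\langle\Theta,Z\rangle-b_*\langle S,\zeta\rangle=\langle\Theta-S,Z\rangle+\langle S,Z-b_*\zeta\rangle$$
has standard deviation $O_\preceq(\nu\sqrt{mN})=O_\preceq(\nu\Delta M^2)$.

Its mean is $K\langle u*a,h*a\rangle_{\ell^2}$. By (2.1), $|\mathcal Fu|\le Cm$ and $|\mathcal Fh(\lambda)|\le Cm(1+m|\lambda|)^{-4}$, we have
$$\langle u*a,h*a\rangle_{\ell^2}=b_*^2\langle u*\phi,h*\phi\rangle_{\ell^2}+O(m^{1-\beta}).$$
The sequence $h*\phi$ is supported on $j\ge(2r+2)m$. Applying (6.2), (6.3) and (6.5) with $b=\mathbf 1_0$ gives
$$\langle u*\phi,h*\phi\rangle_{\ell^2}=\delta\sum_jh_jH_j+O(m^{1-\beta})+O_\preceq(m\Delta\nu).$$
Since $D=K\sum_jh_jH_j+O_\preceq(\sqrt N)$, (6.9) follows.

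**Step 3: the expansion.** The vectors $S$ and $\zeta$ involve disjoint sets of innovations, so they are independent and $\mathrm EG^2\le1$. Lemma 6.3(c) gives $s\approx\sigma/M\approx\kappa\ell\Delta$. Dividing (6.9) by $\|Z'\|^2$ and using the same lemma gives (2.6). By (2.4) and (2.5), every term on the right of (2.6) is $O_\preceq(\Delta/\ell)$.

**Step 4: terminal tuples.** In case (G), $G$ is exactly standard normal. In case (L), condition on $\zeta\ne0$. Then $G$ has variance one and is a sum of independent centered variables, each bounded by
$$\tau_L/\sigma\preceq\ell^2\sqrt{L/m}\le N^{-c}.$$
The Berry–Esseen theorem gives the uniform normal approximation.

In both cases $\mathrm ES_1^4\le4\sigma^4$, so $\|S\|^2=K\sigma^2(1+O_\preceq(K^{-1/2}))$. In case (L),
$$\|\Theta-S\|\le\|\Theta^\circ-S\|+\sqrt m\,\|R\|\preceq\sqrt K\,\sigma\Big(\frac\gamma\kappa+\frac\ell{\sqrt K}\Big)\preceq\sqrt K\,\sigma\,\ell^{-c}.$$
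In case (G), the same bound follows from Step 2. Together with Lemma 6.3, this gives $\widehat s/s-1\preceq\ell^{-c}$. ∎

### Proof of Proposition 2

**Step 1.** We use the dominance of diagonal terms familiar from Davis and Resnick (1986). Let $I$ be an interval of length $n$. In case (L), let $v$ be causal with $|v_j|\le\Gamma(1+j)^{-1-\beta}$. In case (G), let $|\mathcal Fv|\le\Gamma$. We claim that
$$\sum_{t\in I}(v*\varepsilon)_t^2=\big(\|v\|_2^2+O_P(\Gamma^2n^{-c})\big)\sum_{t\in I}\varepsilon_t^2.\tag{6.12}$$
We may take $\Gamma=1$. In case (G), both sums have variance $O(n)$, and the claim follows.

In case (L), take a fixed $p<\alpha$ close to $\alpha$, and put $x_{ss'}=\sum_{t\in I}v_{t-s}v_{t-s'}$. These numbers are bounded and $\sum_{s,s'}|x_{ss'}|^{\min(p,1)}\le Cn$. By Lemma 6.1, the off-diagonal part is $O_P(n^{1/p})$.

If $s$ is at distance $j$ from the endpoints of $I$, then
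$$\big|x_{ss}-\|v\|_2^2\mathbf 1_I(s)\big|\le C(1+j)^{-1-2\beta}\min(1,n/j).$$
Taking moments of order $p/2$ shows that the diagonal error is $O_P(n^{(2/p-1-2\beta)_++o(1)})$. As in Lemma 6.3(c), $\sum_I\varepsilon_t^2\ge n^{2/\alpha-o(1)}$ with probability tending to one. This proves (6.12).

**Step 2.** Applying (6.12) to $v=\pi(q-d)*b$ gives the statements on $\widehat M$. When $\alpha=2$, we also use the law of large numbers.

Next take $v^{(n)}=g(\cdot/n)*\pi(q-d)*b$ for $n\in\{m_0,2m_0,4m_0,8m_0\}$. We may use $\Gamma=m_0^C=n_1^{o(1)}$. Let $\widehat g$ be the Fourier transform of $g$. By Poisson summation, the transfer function of $g(\cdot/n)$ is $n\widehat g(n\lambda)+O(n^{-k})$ on $[-\pi,\pi]$, for every $k$. For $\beta<2$, Parseval's identity and (2.1) therefore give
$$\|v^{(n)}\|_2^2=C_1n^{1-2(q-d)}\big(1+C_2n^{-\beta}+O(n^{-\beta-c})\big),$$
where $C_1>0$ and
$$C_2=\frac{c_1\int|y|^{2(q-d)+\beta}|\widehat g(y)|^2\,dy}{b_*^2\int|y|^{2(q-d)}|\widehat g(y)|^2\,dy}\ne0.$$
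For $\beta=2$, the bracket is $1+O(n^{-2})$.

The relative error in (6.12) is smaller than every power of $1/m_0$. Hence $\bar d(m_0)-d=O_P(m_0^{-\beta})$. If $\beta=2$, then $T(m_0)=O_P(m_0^{-2})$. If $\beta<2$, then $T(n)=C_3n^{-\beta}(1+O_P(m_0^{-c}))$ for $n\in\{m_0,2m_0\}$, with $C_3>0$. The claim on $\widehat\beta$ follows in both cases. ∎

### Proof of Theorem 1

All statements in Steps 1–3 hold with probability tending to one.

**Step 1: the tuning parameters.** By Proposition 2, $\widehat\mu-\mu=O(\log\log N/\log N)$, so $m\approx N^\mu$.

If $\alpha(1+2\beta)>2$, then $\widehat Mm^{-\widehat\beta-1/2}\le1$, so $L=\lceil\ell\rceil_2$. Otherwise $\alpha<2$, the quantity $Mm^{-\beta-1/2}$ grows polynomially, and $L^{1/\alpha-1/2}\approx Mm^{-\beta-1/2}$. In this case $L\le mN^{-c}$, because $\mu(1+\alpha\beta)>1$.

Thus (2.3) holds in both cases. Moreover $2^{-i_1}=N^{-\beta\mu+o(1)}$, so $i_1>i_0$.

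**Step 2: the iteration.** Proposition 2 gives $|\theta_{i_0}-d|\le2^{-i_0}$. Suppose that $|\theta_i-d|\le2^{-i}$ for some $i<i_1$. Then $(m,L,\tau^{(i)},2^{-i},\theta_i)$ is admissible. Proposition 1 holds simultaneously over admissible tuples, so
$$|\widehat d(\theta_i,\tau^{(i)})-d|\le2^{-i-2}.$$
Rounding adds at most $2^{-i-2}$, so $|\theta_{i+1}-d|\le2^{-i-1}$. By induction the last tuple is admissible, and by the choice of $i_1$ it is terminal.

**Step 3: rate and bias.** For this tuple, $\widetilde s_N/s\to1$ and, by (2.5),
$$s\approx\Delta/\ell\approx\ell^{4/\alpha-2}L^{1/\alpha-1/2}\sqrt m/M.$$
The remainder in (2.6) is $O_\preceq(\Delta\ell^{-1-c})=o_P(s)$.

Suppose that $\alpha<2$. Then (2.5) gives $\mathsf b/s\preceq\ell^{2-4/\alpha}$, so the bias is negligible. Step 1 gives $s\preceq\ell^{5/\alpha-5/2}N^{-\beta\mu}$. Since $\alpha>1/3$, this yields the two stated bounds.

Suppose that $\alpha=2$. Then $m\asymp A_NN^{1/(1+2\beta)}$, which leaves a bounded number of possible values of $m$. The law of large numbers and Lemma 6.3 give $D\asymp\|\zeta\|^2\asymp N$. Hence $s\asymp\sqrt{m/N}$, which is the stated rate, and $|\mathsf b|/s\le CA_N^{-\beta-1/2}\to0$.

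In all cases, $(\widetilde d_N-d)/\widetilde s_N=(1+o_P(1))\,G+o_P(1)$, where $G$ is evaluated at the random parameters $(m,L,\tau^{(i_1)})$.

**Step 4: the random parameters.** In case (L), these parameters are $\mathcal A_{N/2}$-measurable. For fixed parameters, $G$ depends only on later innovations. The uniform normal approximation in Proposition 1 completes the proof.

In case (G), $G$ depends on the parameters only through $m$. With probability tending to one, $m$ equals the value $m^*$ computed with $\widehat M=\sqrt N$. This $m^*$ is a function of at most $n_1$ linear functionals of $\varepsilon$. Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto the span of their coefficient sequences.

Take an independent copy $\varepsilon''$ of $\varepsilon$, and put $v=\Pi(\varepsilon''-\varepsilon)$ and $\varepsilon'=\varepsilon+v$. Then $\varepsilon'$ is Gaussian white noise independent of $m^*$. So $G$, computed from $\varepsilon'$ at $m^*$, is standard normal.

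For fixed $m$, write $\langle S,\zeta\rangle=\varepsilon^\top\mathbf A\varepsilon$ with $\mathbf A$ symmetric. This matrix is block diagonal and $\|\mathbf A\|_{\rm op}\le Cm$. Replacing $\varepsilon$ by $\varepsilon'$ changes the form by
$$2v^\top\Pi\mathbf A\varepsilon+v^\top\mathbf Av=O_P(mn_1)=o_P(\sqrt{mN}).$$
It changes $\|\zeta\|$ by $O_P(\sqrt{mn_1})=o_P(\sqrt N)$. Thus $G$ changes by $o_P(1)$. Only a bounded number of values of $m$ are involved, so the theorem follows. ∎

### Proof of Theorem 2

**Step 1: the upper bound.** Run the procedure with $(\widehat\beta,\widehat M)$ replaced by $(\beta,M)$. On $\mathcal C$ we have $|\mathcal Fb(\lambda)-b_*|\le C|\lambda|^c$. The proof of Proposition 2 therefore gives $\mathrm P(|\bar d(m_0)-d|>m_0^{-c})\to0$ uniformly on $\mathcal C$.

Proposition 1 does not use (2.1) in case (L), and its constants are uniform on $\mathcal C$. Steps 1 and 2 of the preceding proof then give an error of at most $N^{-\beta\mu+o(1)}$, with probability tending to one uniformly. If $\rho<\rho^*$, choose $\eta$ so small that $\beta\mu>\rho$.

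**Step 2: predictable shifts.** Let $U_t$ be $\mathcal A_{t-1}$-measurable for $-1\le t\le N$, and suppose that $\sum_tU_t^2\to0$ in probability. We claim that, given $\mathcal A_{-2}$, the laws of $(\varepsilon_t+U_t)_t$ and $(\varepsilon_t)_t$ are at total variation distance $o_P(1)$.

The symmetric stable density $f$ has bounded $(\log f)''$. This is clear for $\alpha=2$. For $\alpha<2$ it follows from the classical estimates $f(x)\asymp(1+|x|)^{-1-\alpha}$ and $f^{(i)}(x)=O((1+|x|)^{-1-\alpha-i})$. A shift by $y$ therefore has Kullback–Leibler divergence at most $Cy^2$.

Replace $U_t$ by $0$ once $\sum_{s\le t}U_s^2>x$. This alters $U$ with probability $o(1)$, and the chain rule bounds the resulting divergence by $Cx$. Apply Pinsker's inequality and let $x\to0$.

**Step 3: two hypotheses.** Let $\rho>\rho^*$ and $\delta=3N^{-\rho}$. Below, $m$ grows like a power of $N$ and $\delta m^\beta\to0$. Put
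$$k=\pi(\delta)\chi(\cdot/m),\qquad b^0=\mathbf 1_0+\varsigma\,m^{-1-\beta}g(\cdot/m-1),$$
where $\varsigma\ge0$ is a small constant. We compare $(d,b)=(0,b^0)$ with $(d,b)=(\delta,b^0*k)$. For $j\ge1$ we have $|k_j|\le\delta j^{-1}\mathbf 1_{j\le m}\le\delta m^\beta j^{-1-\beta}$. Both hypotheses are therefore in $\mathcal C$ for large $N$.

Write $\pi(-\delta)*k=\mathbf 1_0+e$. Then $e_j=0$ for $j\le m/8$, and
$$|\nabla^ie_j|\le C_i\,\delta\,m^{-1-i}(1+j/m)^{\delta-1-i}.\tag{6.13}$$
To check this, use $|\pi_j(i\pm\delta)|\le C_i\delta j^{\mp\delta-1-i}$ for $j>i$. For $j\le m$, apply the differences to the second factor of $e=-\pi(-\delta)*(\pi(\delta)-k)$. For $j>m$, apply them to the first factor of $\pi(-\delta)*k$.

Choose $X_{-1}=X_0=0$, with $\nabla^2X$ equal to
$$(\nabla^2b^0)*\varepsilon\qquad\text{or}\qquad(\nabla^2b^0+b^0*\nabla^2e)*\varepsilon$$
under the two hypotheses respectively. These series converge because $3\alpha>1$. The two values of $d$ differ by $3N^{-\rho}$. It therefore suffices to show that the total variation distance between the two laws of $(\nabla^2X_t)_{1\le t\le N}$ tends to zero.

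**Step 4: the case $\alpha(1+2\beta)>2$.** Take $m=\lceil N^\mu\rceil$ and $\varsigma=0$. The two sequences are $\nabla^2\varepsilon$ and $\nabla^2(\varepsilon+U)$, where $U_t=\sum_se_{t,s}\varepsilon_s$ is defined as follows. For $s\ge-N$, take $e_{t,s}=e_{t-s}$. For $s<-N$, subtract from $e_{t-s}$ the affine function of $t$ that agrees with it at $t=-1$ and $t=0$.

By (6.13), the vector $(e_{t,s})_{-1\le t\le N}$ has Euclidean norm at most $C\delta m^{-1/2}(1+|s|/N)^{\delta-3}$. Lemma 6.1 gives
$$\|U\|\preceq\delta M/\sqrt m\asymp N^{\rho^*-\rho}.$$
Since $U$ is predictable, Step 2 concludes this case.

**Step 5: the case $\alpha(1+2\beta)\le2$.** Here $\rho>\beta$. Take $\varsigma>0$ and $m=\lceil N^{1+c}\rceil$ with $(1+c)\beta<\rho$. Under each hypothesis,
$$\nabla^2X=\nabla^2\varepsilon+U,\qquad U=v*\varepsilon,$$
where $v$ is $\nabla^2(b^0-\mathbf 1_0)$ or $\nabla^2(b^0-\mathbf 1_0)+b^0*\nabla^2e$. Both filters vanish at lags up to $m/8$. Hence $(U_t)_{t\le N}$ is $\mathcal A_{-2}$-measurable for large $N$.

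Fix an integer $I$ with $(N/m)^I\le N^{-7}$. On $[1,N]$, Newton's formula writes $U$ as a polynomial determined by $(\nabla^iU_0)_{0\le i<I}$, plus the $I$-fold partial sum of $\nabla^IU$. By (6.13), each $\nabla^IU_t$ is stable with scale $O(m^{-I})$. Thus $\max_{1\le t\le N}|\nabla^IU_t|\le N^4m^{-I}$ with probability tending to one.

The remainder is then the second difference of a predictable sequence bounded by $N^6(N/m)^I\le N^{-1}$. By Step 2, deleting it changes the law by $o(1)$ in total variation. It remains to compare the two laws of the vector
$$\big(m^{3+\beta+i-1/\alpha}\,\nabla^iU_0\big)_{0\le i<I},$$
which is independent of $(\varepsilon_t)_{t\ge-1}$.

Its characteristic function is $\exp(-\psi_N(y))$, where
$$\psi_N(y)=\frac1m\sum_j\Big|\sum_{i<I}y_i\,m^{3+\beta+i}\,\nabla^iv_j\Big|^\alpha.$$
By (6.13), $\delta m^\beta\to0$ and convergence of Riemann sums, under both hypotheses
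$$\psi_N(y)\longrightarrow\psi(y)=\varsigma^\alpha\int\Big|\sum_{i<I}y_i\,g^{(i+2)}(x)\Big|^\alpha dx,$$
uniformly on the unit sphere. The derivatives of a nonzero compactly supported smooth function are linearly independent, so $\psi>0$ on that sphere.

By homogeneity and dominated convergence, both characteristic functions converge in $L^1(\mathbb R^I)$ to $e^{-\psi}$. The two densities therefore converge pointwise to the same density. Scheffé's lemma gives convergence in total variation. ∎
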